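# The Cost of Ignoring Endogenous Demand Learning in Bandit Pricing with Consumer Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an online retailer that shows one price to all consumers and records each consumer's segment after her purchase decision. An experiment at one price then carries information about other prices. Bandit pricing algorithms use this information when it arrives, but do not choose prices in order to obtain it. We determine what this simplification costs. All consistent policies that stop testing a price once it is ruled out, including an upper confidence bound policy and Thompson sampling, have the same leading term of regret. With $S$ equal segments and purchase probabilities bounded away from zero and one, this term exceeds the best possible by a factor of order $\sqrt S$ in the worst case, however many prices there are. In general the worst-case factor is exactly the ratio of the largest to the smallest profit gap. It is attained in a market where the best experiment is a price known with certainty to be dominated.

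# 1 Introduction

## 1.1 Overview

Consider a manager choosing among the prices \$0.99, \$40 and \$100. A premium segment, 1% of visitors, will surely pay \$100. A mass segment, 97% of visitors, will surely not pay \$40. The remaining 2% will not pay \$100, but might pay \$40. The high price earns \$1 per visitor, which the low price cannot match. The only open question is whether more than three quarters of the middle segment would pay \$40.

Suppose that half of the middle segment would pay \$40, the other half would not even pay \$0.99, and the mass segment buys at \$0.99. Testing \$40 costs 20 cents per visitor. Testing \$0.99 costs 2 cents, and it answers the question just as quickly, because the segment labels show who refused. The dominated price is ten times cheaper as an experiment.

Misra, Schwartz and Abernethy [2017] introduce this information structure and propose an upper confidence bound algorithm with partial identification (UCB-PI). Their design makes two choices. First, it values an experiment only for what it reveals about the price charged, setting aside what they call endogenous demand curve learning. They expect such learning to matter more when prices change infrequently. Second, it shuts off dominated prices. We ask how much these choices can cost a firm that may change its price after every consumer.

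## 1.2 Contributions

To the pricing literature, we give a tight answer. When purchase probabilities are bounded away from zero and one, ignoring endogenous learning multiplies regret by at most a constant times $\psi_{\min}^{-1/2}$, where $\psi_{\min}$ is the smallest segment share. The bound depends on neither the price list nor the profit gaps, and three prices suffice to attain its order (Theorem 3). Without that restriction we find the exact worst-case factor, and show that shutting off dominated prices can incur all of it (Theorem 4).

To machine learning, we give the exact logarithmic regret of optimism and of Thompson sampling in a structured problem where both are suboptimal (Theorem 2). They do optimize something: they minimize the *number* of consumers shown a wrong price, though not the profit lost on those consumers.

## 1.3 Related Literature

### 1.3.1 Literature on Pricing

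Handel and Misra [2015] account for endogenous learning in a two-period model. In the many-period setting, Misra et al. [2017] prove a logarithmic regret bound that does not depend on the segmentation. Trovò et al. [2018] and Weaver et al. [2025] use monotone demand to share information across prices. With segments observed after the sale, Naderivarandi and Branke [2026] prove $O(\log T)$ regret for Thompson sampling when each segment has a single valuation. Lykouris et al. [2025] give worst-case bounds for contextual pricing with buyer types identified after the sale. To our knowledge, no earlier work compares such policies with the best possible use of segment labels.

### 1.3.2 Literature on Multi-Armed Bandits

Our benchmark specializes the lower bound of Graves and Lai [1997], which extends Lai and Robbins [1985]. Attaining it by tracking an estimated allocation follows Combes et al. [2017]. Theorem 1 is therefore an adaptation of known results. Gupta et al. [2019] study the lower bound and Thompson sampling for monotone success probabilities without segments.

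Optimism and Thompson sampling are known to neglect informative actions [Russo and Van Roy, 2018]. The closest result is that of Lattimore and Szepesvári [2017], who show an unbounded loss in linear bandits. We show that segment labels produce such a loss in pricing, and we bound it from both sides.

Our index pools observations as in Magureanu et al. [2014]. Appendix A3 uses ideas from Kaufmann et al. [2012], Agrawal and Goyal [2013], and Honda and Takemura [2015].

# 2 Dynamic Monopoly Pricing with Segments

## 2.1 Model setup and maintained assumptions

A monopolist with zero marginal cost chooses among prices $0<p_1<\dots<p_K$, with $K\ge2$. There are $S$ segments with known shares $\psi_s>0$. In each round the firm posts a price and one independently drawn consumer buys or declines. The firm then observes her decision and her segment.

Let $\theta_{ks}$ be the purchase probability of segment $s$ at price $p_k$, and write $\theta_k=(\theta_{ks})_s$. The firm knows that valuations in segment $s$ lie in an identified set $[v_s^{\min},v_s^{\max}]$. We take these sets as given, and they may be uninformative. The set $\Theta$ of *markets* consists of all $\theta\in[0,1]^{K\times S}$ such that

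1. $\theta_1\ge\dots\ge\theta_K$ coordinatewise, and
2. $\theta_{ks}=1$ if $p_k\le v_s^{\min}$, and $\theta_{ks}=0$ if $p_k>v_s^{\max}$.

Put $r_{ks}=\mathbf 1(p_k\le v_s^{\max})$. Price $p_k$ is *dominated* if
$$p_k\,\psi\cdot r_k<\max_l\; p_l\sum_s\psi_s\mathbf 1(p_l\le v_s^{\min}).$$
Given these identified sets, UCB-PI shuts off every such price.

## 2.2 Regret

Demand is $D_k=\psi\cdot\theta_k$, optimal profit is $\pi^*=\max_kp_kD_k$, and the profit gap is $\Delta_k=\pi^*-p_kD_k$. Write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps.

Let $N_k(t)$ count the rounds before $t$ at price $p_k$. Of these, $N_{ks}(t)$ involve segment $s$, with purchase frequency $\hat\theta_{ks}(t)$ (zero if there are none). Then
$$\text{Regret}(T)=\sum_k\Delta_k\,\mathbb E N_k(T+1).$$
A policy is *consistent* if its regret is $o(T^\alpha)$ in every market, for every $\alpha>0$.

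## 2.3 Learning across prices

Suppose the optimal price is unique, with index $*$. To match it, another price $p_k$ would need demand $q_k=\pi^*/p_k$. The firm learns $\theta_*$ at no cost, so segment demand at $p_k$ is at most
$$b_k=r_k\quad(k<*),\qquad b_k=r_k\wedge\theta_*\quad(k>*).$$
Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The possibilities that the firm must rule out are
$$X_k=\{x:\ 0\le x\le b_k,\ \psi\cdot x\ge q_k\}.$$
We call a market *regular* if its optimal price is unique and $\psi\cdot b_k\ne q_k$ for all $k\ne*$. This excludes only exact ties. We call $k\neq *$ a *contender* if $X_k$ is nonempty.

Let $d(u,v)$ be the Kullback–Leibler divergence between Bernoulli distributions, and let $d^+(u,v)=d(u,\max\{u,v\})$. If segment demand at $p_k$ were $x$, it would be at least $x$ at every lower price. One round at $p_j\le p_k$ therefore supplies evidence
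$$h_j(x)=\sum_s\psi_s\,d^+(\theta_{js},x_s)$$
against $x$. An allocation $n\ge0$ of experiments supplies evidence
$$G_k(n)=\min_{x\in X_k}\sum_{j\le k}n_jh_j(x)$$
against price $p_k$. We set $0\cdot\infty=0$ and $\min\emptyset=\infty$. Since $G_k$ does not depend on $n_*$, we take $n_*=0$. An allocation is *feasible* if $G_k(n)\ge1$ for all $k\ne*$.

# 3 Pricing with and without endogenous learning

A firm that learns endogenously chooses the cheapest feasible allocation. Its cost is
$$C^*=\min\Big\{\sum_k\Delta_km_k:\ m\text{ feasible}\Big\}.$$

A firm that ignores endogenous learning may use all its data for inference, but it tests a price only while that price itself is in doubt.

**Definition.** A consistent policy *learns exogenously* if the following holds in every regular market, for all $k\ne*$ and $\varepsilon>0$. The expected number of rounds $t\le T$ in which it charges $p_k$ although $G_k(N(t))\ge(1+\varepsilon)\log t$ is $o(\log T)$.

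Define $n^\circ$ in increasing order of price. Set $n^\circ_*=0$, and for $k\ne*$ let
$$n_k^\circ=\min\{u\ge0:\ G_k(n_1^\circ,\dots,n_{k-1}^\circ,u)\ge1\},\qquad C^\circ=\sum_k\Delta_kn_k^\circ .$$

We consider three policies.

**Index policy.** Charge a price that maximizes
$$U_k(t)=p_k\max\Big\{\psi\cdot x:\ 0\le x\le r_k,\ \sum_{j\le k}\sum_sN_{js}(t)\,d^+(\hat\theta_{js}(t),x_s)\le\log t\Big\}.$$
This is a counterpart of UCB-PI whose exploration bonus comes from the likelihood of the labeled data.

**Thompson sampling.** Take a prior whose density, in the coordinates of $\Theta$ not fixed at 0 or 1, lies between two positive constants. In each round draw a market from the posterior and charge its optimal price.

**Top-up policy.** Fix $\varepsilon>0$. For a regular market $\theta$, let $m(\theta)$ be the feasible allocation minimizing $\sum_k\Delta_km_k+\varepsilon(\sum_k\Delta_k^2m_k^2)^{1/2}$. For other markets let $m(\theta)=0$. Let $\tilde\theta(t)$ be the Euclidean projection of $\hat\theta(t)$ onto $\Theta$. In round $t$:

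1. If some price has $N_k(t)<\sqrt{\log t}$, charge it.
2. Otherwise, if some price has $N_k(t)<\min\{m_k(\tilde\theta(t)),\log t\}\log t$, charge it.
3. Otherwise follow the index policy.

## 3.1 Theoretical performance

We state the results for regular markets. The matching examples are in Section 4, and the remaining proofs are in the appendices.

**Theorem 1.** *Every consistent policy has $\liminf\text{Regret}(T)/\log T\ge C^*$. The top-up policy is consistent and has $\limsup\text{Regret}(T)/\log T\le(1+\varepsilon)C^*$.*

**Theorem 2.** *Every policy that learns exogenously has $\mathbb EN_k(T)/\log T\to n_k^\circ$ for $k\ne*$, and hence $\text{Regret}(T)/\log T\to C^\circ$. The index policy and Thompson sampling learn exogenously.*

The cost of ignoring endogenous learning is thus the factor $C^\circ/C^*$. Our main result determines its worst-case order.

**Theorem 3.** *(a) If every $\theta_{ks}$ lies in $[a,1-a]$, where $0<a\le1/2$, then*
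$$C^\circ\le\frac{24}{a^3\sqrt{\psi_{\min}}}\;C^*.$$
*(b) For every $S$ there is a market with $S$ equal segments, three prices and all $\theta_{ks}\in[1/4,3/4]$ in which $C^\circ\ge(\sqrt S/8)\,C^*>0$.*

The intuition is as follows. A lower price is never more informative about $p_k$ than $p_k$ itself, so it helps only by being cheaper. A very cheap price, however, is nearly optimal and must already be tested heavily on its own account. Labels shorten that test by a factor of order at most $1/\psi_{\min}$, and the length of a test grows as the inverse square of the gap. Once a price is $\psi_{\min}^{-1/2}$ times cheaper than $p_k$, little is left to learn from it.

**Theorem 4.** *(a) Every consistent policy has $\liminf\sum_{k\ne*}\mathbb EN_k(T)/\log T\ge\sum_kn_k^\circ$. Moreover,*
$$C^\circ\le(\Delta_{\max}/\Delta_{\min})\,C^*.$$
*(b) For every $R>1$ there is a market with three prices, three identified sets of equal width, $\Delta_{\max}/\Delta_{\min}=R$ and $C^\circ=RC^*>0$. Its cheapest feasible allocation uses only a dominated price. Every consistent policy that never charges that price has $\liminf\text{Regret}(T)/\log T\ge RC^*$.*

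# 4 Performance in three markets

## 4.1 Many segments: proof of Theorem 3(b)

Let $u=1/10$ and $\psi_s=1/S$. At the three prices, segment 1 buys with probabilities $(\frac34,\frac12,\frac12)$. Every other segment buys with probabilities $(\frac12,\frac12,\frac12-\frac u{\sqrt S})$. Set $p_k=1/(4q_k)$, where
$$q_1=\tfrac12+\tfrac1{4S},\qquad q_2=\tfrac12+\tfrac{2u}S,\qquad q_3=\tfrac12+\tfrac uS .$$
The market is regular and $*=1$. Put $\ell(v)=d(\frac12,\frac12+v)=-\frac12\log(1-4v^2)$, so that $\ell(2u)\ge4\ell(u)$ and $\ell(u)\ge2u^2$.

The bound $x\le\theta_1$ gives $x_s\le\frac12$ for $s\ge2$. Hence $x_1\ge\frac12+2u$ on $X_2$, and $x_1\ge\frac12+u$ on $X_3$. The allocation $m_2=S/\ell(u)$, $m_3=0$ is therefore feasible, while $n_2^\circ=S/\ell(2u)\le m_2/4$.

At $x=(\frac12+u,\frac12,\dots,\frac12)\in X_3$ we have $h_2(x)=1/m_2$ and $h_3(x)\le1/m_2+4u^2/S\le3/m_2$. Feasibility of $n^\circ$ then forces $n_3^\circ\ge m_2/4$. Finally,
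$$\frac{\Delta_3}{\Delta_2}\ge\frac{q_3-D_3}{q_2-D_2}=\frac12\Big(1+\frac{S-1}{\sqrt S}\Big)\ge\frac{\sqrt S}2 .$$
So $C^\circ\ge\Delta_3m_2/4\ge(\sqrt S/8)\Delta_2m_2\ge(\sqrt S/8)C^*$. ∎

The better policy here keeps charging $p_2$ after ruling it out, because this rules out $p_3$ cheaply.

## 4.2 Two segments with extreme purchase probabilities

The restriction in Theorem 3(a) cannot be dropped. Take two equal segments with uninformative identified sets and purchase probabilities $(3\eta,0,0)$ and $(\frac12,\frac12,\frac12-\sqrt\eta)$, where $0<\eta<\frac14$. Set $p_k=1/(4q_k)$ with $q=(\frac14+\frac{3\eta}2,\frac14+\eta,\frac14+\frac\eta2)$.

As before, $m_2=2/d(0,\eta)$, $m_3=0$ is feasible, and $n_2^\circ=2/d(0,2\eta)\le m_2/2$. At $x=(\eta,\frac12)\in X_3$ we have $h_2=1/m_2$ and $h_3\le1/m_2+2\eta\le5/m_2$, so $n_3^\circ\ge m_2/10$. Since $\Delta_3/\Delta_2\ge1/(2\sqrt\eta)$, we obtain $C^\circ/C^*\ge1/(20\sqrt\eta)$, which is unbounded.

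## 4.3 A dominated price: proof of Theorem 4(b)

Choose $0<\eta<0.2/R$, and set
$$p_1=\eta\,\frac{1-0.2/R}{1-\eta}<\eta,\qquad p_2=0.4,\qquad p_3=1,\qquad 2\delta=0.4-p_1/2 .$$

| Segment | Share | Identified set | Purchase probabilities |
|---|---|---|---|
| Mass | $1-3\eta$ | $[0,2\delta]$ | $(1,0,0)$ |
| Middle | $2\eta$ | $[0.4-2\delta,\,0.4]$ | $(\frac12,\frac12,0)$ |
| Premium | $\eta$ | $[1,1+2\delta]$ | $(1,1,1)$ |

Price $p_3$ earns $\eta$ for sure, so $p_1$ is dominated. The market is regular, with $*=3$, $\Delta_2=0.2\eta$ and $\Delta_1=\Delta_2/R$.

The only contender is $p_2$. On $X_2$ the mass coordinate is zero and the middle coordinate is at least $3/4$. Therefore $h_1=h_2$ on $X_2$, and
$$G_2(n)=2\eta\,d(\tfrac12,\tfrac34)\,(n_1+n_2).$$
The cheapest feasible allocation uses only $p_1$. The cheapest one with $n_1=0$ is $n^\circ$, and it costs exactly $R$ times as much. Lemma 5 gives the statement about policies. ∎

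# 5 Conclusion and Future Research

With segment labels, a firm can study one group of consumers while sales to the others pay for the experiment. A policy that tests only plausible prices forgoes this opportunity, even when prices change in every round. With $S$ equal segments and interior purchase probabilities, the worst-case loss is of order $\sqrt S$. The top-up policy removes all but an arbitrarily small part of the loss.

Our results concern the leading term of regret in a fixed market. The lower-order terms may be large when there are many prices and segments. Further research could measure the gain at practical horizons and allow the identified sets to be estimated along the way.

# Appendix A1: Comparing the two regret constants

## Preliminaries

The function $d^+$ is lower semicontinuous on $[0,1]^2$ and continuous on $[0,1]\times[0,1)$. It is nonincreasing in its first argument, and convex and nondecreasing in its second. In particular $h_1\le\dots\le h_K$. We use the standard bounds $2(v-u)^2\le d(u,v)\le(v-u)^2/(v(1-v))$. The first gives
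$$h_j(x)\ge2\sum_s\psi_s(x_s-\theta_{js})_+^2\ge2(\psi\cdot x-D_j)_+^2.\tag{1}$$
Call $x\in X_k$ *strict* if $\psi\cdot x>q_k$ and every $x_s<1$. Let $e_k$ be the $k$th unit vector.

**Lemma 1.** *Let $k$ be a contender in a regular market.*

*(i) $G_k(n)$ equals the infimum of $\sum_{j\le k}n_jh_j(x)$ over strict $x$.*

*(ii) $G_k$ is nondecreasing, concave and positively homogeneous in $n$, and jointly continuous in $(\theta,n)$.*

*(iii) $G_k(n+ue_k)\ge G_k(n)+\kappa u$ for $u\ge0$, where $\kappa=2(q_k-D_k)^2$.*

*Proof.* A multiple $x^0$ of $b_k$ by a factor slightly below one is strict. Mixing any $x\in X_k$ with $x^0$ and using convexity gives (i). Inequality (1) gives (iii).

In (ii) only continuity needs proof. Nearby markets are regular, with the same optimal price and contenders. Lower semicontinuity follows by taking a convergent subsequence of minimizers. For upper semicontinuity, fix a strict $x$. For $\theta'$ near $\theta$, the point $x\wedge b_k(\theta')$ lies in $X_k(\theta')$, and its objective value is continuous in $(\theta',n)$. Now apply (i). ∎

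It follows that $n^\circ$ is well defined and feasible. Whenever $n_k^\circ>0$ there is $x^k\in X_k$ with
$$\sum_{i\le k}n_i^\circ h_i(x^k)=1,\qquad 0<h_k(x^k)<\infty.\tag{2}$$

## Analysis techniques: comparison and counting

**Lemma 2.** *Let $n,m\ge0$. Suppose that for each $k$ with $n_k>0$ there is an $x$ with $0<h_k(x)<\infty$ and $\sum_{i\le k}n_ih_i(x)\le\sum_{i\le k}m_ih_i(x)$. Then $\sum_in_i\le\sum_im_i$.*

*Proof.* Let $E_k=\sum_{i\le k}(n_i-m_i)$, with $E_0=0$. Suppose $k$ is the first index with $E_k>0$. Then $n_k>0$, and $E_k-E_{i-1}>0$ for all $i\le k$. Take the corresponding $x$ and set $h_0=0$. Summation by parts gives
$$\sum_{i\le k}(n_i-m_i)h_i(x)=\sum_{i\le k}\big(h_i(x)-h_{i-1}(x)\big)(E_k-E_{i-1})>0,$$
a contradiction. ∎

*Proof of Theorem 4(a).* By (2) and Lemma 2, $\sum_kn_k^\circ\le\sum_km_k$ for every feasible $m$. Lemma 5 below turns this into the claim about policies. Taking $m$ optimal gives $C^\circ\le\Delta_{\max}\sum_km_k\le(\Delta_{\max}/\Delta_{\min})C^*$. ∎

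Define the demand gap $g_k=\min\{q_k,1\}-D_k$, so that $g_*=0$. For $0<\tau<1$ let $H_\tau=\{k:\ n_k^\circ>0,\ g_k>\tau\}$. Write $n^\circ(J)=\sum_{i\in J}n_i^\circ$.

**Lemma 3.** *For every real $v$, $\ n^\circ(\{i\in H_\tau:\ D_i\le v\le q_i\})\le4/\tau^2$.*

*Proof.* Each such $i$ satisfies $D_i\le v-\tau/2$ or $q_i\ge v+\tau/2$. Let $J$ be either of these two groups and $k$ its largest index. Then $q_k-D_i\ge\tau/2$ for all $i\in J$. By (1) and (2), $n^\circ(J)\,\tau^2/2\le1$. ∎

## The square-root bound

Assume now that all $\theta_{ks}\in[a,1-a]$. Then every $r_{ks}=1$. Write $w=\psi_{\min}$. We have
$$h_i(x)\le\frac3a\sum_s\psi_s(x_s-\theta_{is})_+^2\quad\text{if all }x_s\le1-\tfrac a2,\tag{3}$$
$$\sum_s\psi_sf_s^2\le\frac{(\psi\cdot f)^2}w\quad\text{if }f\ge0.\tag{4}$$

Join $\theta_K,\dots,\theta_1,\theta_1+\frac a2\mathbf 1$ by line segments. For $v\in[D_K,D_1+\frac a2]$, let $z(v)$ be the point on this path with $\psi\cdot z(v)=v$. Then $z$ is coordinatewise nondecreasing and $z(D_i)=\theta_i$.

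**Lemma 4.** *Let $m$ be feasible, $0<\tau<1$ and $\sigma=a\tau\sqrt w/2$. Then*
$$n^\circ(H_\tau)\le\frac6a\sum_im_i\min\{1,g_i^2/\sigma^2\}.$$

*Proof.* Call an index $j$ *cheap* if $g_j\le\sigma$. The index $*$ is cheap, and no member of $H_\tau$ is. Since $\sigma<a/2$ and $1-D_j\ge a$, a cheap $j$ has $q_j\le D_j+\sigma$.

For $k\in H_\tau$ let $j(k)$ be the largest cheap index below $k$. Call $k$ *near* if $j(k)$ exists and $q_k>D_{j(k)}$, and *far* otherwise. If $j(k)=*$, then $q_k<D_*$ and $k$ is far.

*Step 1: far indices.* For each far $k$ we construct $\tilde x\in X_k$ such that
$$h_j(\tilde x)=0\ \text{ for all cheap }j<k,\qquad\sum_{i\in H_\tau,\,i\le k}n_i^\circ h_i(\tilde x)\le\frac5a.\tag{5}$$
Let $x=x^k$ be as in (2). If $j(k)$ does not exist or equals $*$, take $\tilde x=x$. Otherwise put $j=j(k)$.

For $i\le j$ we have $h_i(x\vee\theta_j)=h_i(x)$. By (2),
$$\sum_{i\le j}n_i^\circ h_i(x\vee\theta_j)\le1-n_k^\circ h_k(x)<1\le G_j(n^\circ).$$
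Thus $x\vee\theta_j\notin X_j$. Since $x\vee\theta_j\le b_j$, this means $\psi\cdot(x\vee\theta_j)<q_j$, so $\psi\cdot(x-\theta_j)_+<\sigma$. The truncation $y=x\wedge\theta_j$ therefore has $\psi\cdot y>q_k-\sigma$.

We now restore the lost demand. Because $k$ is far, $z(q_k)\le\theta_j$. Let $\tilde x=y+f$ be the first point on the line segment from $y$ to $y\vee z(q_k)$ with $\psi\cdot\tilde x\ge q_k$. Then $f\ge0$, $\psi\cdot f\le\sigma$ and $\tilde x\le\theta_j$. If $k>*$ then $j>*$, so $\tilde x\le b_k$ in every case. Hence $\tilde x\in X_k$, and the first part of (5) holds.

Consider $i\in H_\tau$ with $i\le k$. If $D_i\ge q_k$, then $z(q_k)\le\theta_i$, so $h_i(\tilde x)\le h_i(x)$. Otherwise $D_i<q_k\le q_i$. In that case, (1), (3), (4) and $(\tilde x_s-\theta_{is})_+\le(x_s-\theta_{is})_++f_s$ give
$$h_i(\tilde x)\le\frac3a\Big(h_i(x)+\frac{2\sigma^2}w\Big).$$
By Lemma 3 with $v=q_k$, indices of this second kind have total weight at most $4/\tau^2$. The sum in (5) is therefore at most
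$$\frac3a\Big(1+\frac{8\sigma^2}{w\tau^2}\Big)=\frac3a(1+2a^2)\le\frac5a .$$

Let $m'$ be $m$ with its cheap coordinates set to zero. Feasibility of $m$ and (5) give $\sum_{i\le k}m_i'h_i(\tilde x)\ge1$. Apply Lemma 2 to $m'$ and to $(a/5)n^\circ$ restricted to the far indices. This yields
$$n^\circ(\text{far})\le\frac5a\sum_{i:\,g_i>\sigma}m_i.\tag{6}$$

*Step 2: near indices.* Let $k$ be near and $j=j(k)$. Then $j\ne*$ and $D_j<q_k<q_j\le D_j+\sigma$. The point $z(q_j)$ belongs to $X_j$, because $q_j<D_*$ when $j>*$. It is also coordinatewise comparable with every $\theta_i$. Feasibility of $m$, (3) and (4) give
$$1\le\frac3{aw}\sum_{i\le j}m_i(q_j-D_i)_+^2.\tag{7}$$
A nonzero term has $D_j\le D_i<q_j$. For such a term $q_j-D_i\le\min\{g_i,\sigma\}$. Since $2\sigma\le\tau$, we also have
$$D_k<q_k-\tau<D_i-\sigma<D_j<q_k .$$
So a given $i$ appears in (7) only for those $k$ with $D_k\le D_i-\sigma\le q_k$. Multiply (7) by $n_k^\circ$, sum over near $k$, and apply Lemma 3 with $v=D_i-\sigma$:
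$$n^\circ(\text{near})\le\frac{12}{aw\tau^2}\sum_im_i\min\{g_i,\sigma\}^2=3a\sum_im_i\min\{1,g_i^2/\sigma^2\}.$$
Adding (6) and using $5/a+3a\le6/a$ completes the proof. ∎

*Proof of Theorem 3(a).* Let $m$ be optimal. We have $\int_0^\infty\min\{1,c^2/\tau^2\}\,d\tau=2c$. Integrating Lemma 4 therefore gives
$$\sum_kn_k^\circ g_k=\int_0^1n^\circ(H_\tau)\,d\tau\le\frac{24}{a^2\sqrt w}\sum_im_ig_i .$$
For every $i$, $\Delta_i/\pi^*=1-D_i/q_i\ge g_i$. For a contender, $a\le q_k<1$, so $\Delta_k/\pi^*=g_k/q_k\le g_k/a$. Since $n^\circ$ is supported on contenders, the theorem follows. ∎

# Appendix A2: Regret of consistent policies

We generate the data in advance. Each price has an i.i.d. sequence of segment labels, and each price–segment pair has an i.i.d. sequence of purchase decisions. These sequences and the policy's randomization are mutually independent.

**Lemma 5.** *Fix a consistent policy and a regular market. For every contender $k$, strict $x\in X_k$ and $\varepsilon\in(0,1)$,*
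$$\mathbb P\Big(\sum_{j\le k}N_j(T)h_j(x)\le(1-\varepsilon)\log T\Big)\to0.$$
*Consequently every finite limit point of $(\mathbb EN_j(T)/\log T)_{j\ne*}$ is feasible.*

*Proof.* Let $E$ be the event in question. Define $\lambda\in\Theta$ by $\lambda_j=\theta_j\vee x$ for $j\le k$, and $\lambda_j=\theta_j$ otherwise. Under $\lambda$, price $p_k$ earns more than $\pi^*$. So every $\lambda$-optimal index $j$ has $j\le k$ and $h_j(x)>0$. On $E$ these prices are charged $O(\log T)$ times. Consistency then gives $\mathbb P_\lambda(E)=o(T^{\alpha-1})$ for all $\alpha>0$.

At price $p_j$, the log-likelihood ratio of $\theta$ to $\lambda$ has bounded i.i.d. increments under $\theta$. They vanish if $\lambda_j=\theta_j$, and otherwise have mean $h_j(x)>0$. By the strong law, the total log-likelihood ratio is at most $(1+\varepsilon/2)\sum_{j\le k}N_j(T)h_j(x)+\zeta$, where $\zeta$ is almost surely finite and does not depend on $T$. Therefore
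$$\mathbb P_\theta(E)\le\mathbb P_\theta\big(\zeta>\tfrac\varepsilon4\log T\big)+T^{1-\varepsilon/4}\,\mathbb P_\lambda(E)\to0 .$$
The last claim follows from Markov's inequality and Lemma 1(i). ∎

This proves the lower bound in Theorem 1.

*Proof of the first statement of Theorem 2.* For a non-contender, $G_k=\infty$ and $n_k^\circ=0$, so the definition gives the claim directly. For contenders we first prove $N_k(T)/\log T\to n_k^\circ$ in probability, by induction on $k$. Fix a small $\varepsilon>0$.

Suppose $n_k^\circ>\varepsilon$. Then $G_k(n^\circ-\varepsilon e_k)<1$, and some strict $x$ witnesses this. Lemma 5 and the induction hypothesis give $\mathbb P(N_k(T)\le(n_k^\circ-\varepsilon)\log T)\to0$.

For the upper bound choose $\gamma>0$ with $(1-\gamma)(1+\kappa\varepsilon)\ge1+\kappa\varepsilon/2$. With probability tending to one,
$$N_j(t)\ge(1-\gamma)n_j^\circ\log t\quad\text{for all }j<k\text{ and }T^\varepsilon\le t\le T .$$
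To see this, apply the induction hypothesis at the times $\lfloor T^\beta\rfloor$ for a fine finite grid of exponents $\beta\in[\varepsilon,1]$, and use that $N_j$ is nondecreasing.

On this event, Lemma 1 gives $G_k(N(t))\ge(1+\kappa\varepsilon/2)\log t$ in each of two cases:

- $T^\varepsilon\le t\le T$ and $N_k(t)\ge(n_k^\circ+\varepsilon)\log T$;
- $t<T^\varepsilon$ and $N_k(t)\ge(2\varepsilon/\kappa)\log T$.

By definition, the expected number of rounds that charge $p_k$ with this much evidence is $o(\log T)$. Since $\varepsilon$ is arbitrary, convergence in probability follows.

Lemma 1(iii) also shows that $N_k(T)\le(2/\kappa)\log T+1+Z_T$, where $Z_T\ge0$ and $\mathbb EZ_T=o(\log T)$. Hence the expectations converge as well. ∎

# Appendix A3: Theoretical performance of the three policies

## Deviation bounds

Fix any market with a suboptimal price, and let $*$ be any optimal index. Choose $0<\rho<1/4$ with $4\rho p_K<\Delta_{\min}$, and write $w=\psi_{\min}$. Constants may depend on the market and the prior, and $\|\cdot\|$ is the maximum norm.

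Let $L$ be the least positive integer with the following property. For every $j,s$ and $n\ge L$, the first $n$ observations at $p_j$ include at least $n\psi_s/2$ from segment $s$, with purchase frequency within $\rho$ of $\theta_{js}$. By Hoeffding's inequality, $L$ has an exponential tail. We have
$$N_j(t)\ge L,\ \ |v-\theta_{js}|\ge2\rho\quad\Longrightarrow\quad N_{js}(t)\,d(\hat\theta_{js}(t),v)\ge w\rho^2N_j(t).\tag{8}$$

Let $\hat\theta_{js,n}$ be the purchase frequency in the first $n$ decisions for the pair $(j,s)$. Put $y_s=(\theta_{*s}-\rho)_+$ and
$$V=\sum_{j\le*}\sum_s\sup_n\,n\,d^+(\hat\theta_{js,n},y_s).$$

**Lemma 6.** *$\mathbb Ee^{\beta V}<\infty$ for $\beta=1+\rho^2/\log(1/\rho)$.*

*Proof.* The summands are independent, and a summand vanishes if $y_s=0$ or $\theta_{js}=1$. Otherwise, for $u\le y_s$,
$$d(u,\theta_{js})-d(u,y_s)\ge d(y_s,\theta_{js})\ge2\rho^2,\qquad d(u,y_s)\le\log(1/\rho).$$
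Thus $d(u,\theta_{js})-\beta d(u,y_s)\ge\rho^2$. Since $\mathbb P(\hat\theta_{js,n}=u)\le e^{-nd(u,\theta_{js})}$, the exponential moment of the summand is at most $1+\sum_nne^{-n\rho^2}$. ∎

For each policy we will prove a bound of the form
$$N_k(t)\le M\log t+Q\quad\text{for all }t\text{ and all suboptimal }k,\qquad \mathbb EQ<\infty,\tag{9}$$
with $M$ constant. We then apply the following lemma.

**Lemma 7.** *Suppose the market is regular and (9) holds. The following is true almost surely, for each $k\ne*$. Suppose that along an infinite set of rounds there are $x^t\in[0,1]^S$ with $\liminf\psi\cdot x^t\ge q_k$, $\limsup x^t\le b_k$, and*
$$\limsup\frac1{\log t}\sum_{j\le k,\,j\ne*}\sum_sN_{js}(t)\,d^+(\hat\theta_{js}(t),x_s^t)\le1 .$$
*Then $k$ is a contender, and $\limsup G_k(N(t))/\log t\le1$ along those rounds.*

*Proof.* By (9), any subsequence has a further subsequence on which $x^t\to x\in X_k$ and $N_j(t)/\log t\to n_j$ for $j\ne*$. Where $n_j>0$, the empirical frequencies converge by the strong law. Lower semicontinuity gives $\sum_{j\le k}n_jh_j(x)\le1$, so $G_k(n)\le1$. Now use the continuity of $G_k$. ∎

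Suppose the hypotheses of Lemma 7 hold along the rounds that charge $p_k$. Then the count in the definition of exogenous learning is almost surely bounded. By (9) and dominated convergence, its expectation is $o(\log T)$. If (9) holds in every market, the policy is also consistent.

## Bounds for the index policy

For $t\ge e^V$ the vector $y$ is admissible in $U_*(t)$, so $U_*(t)\ge\pi^*-\rho p_K$. If the index then selects a suboptimal $k$, its maximizer $x^t$ has $\psi\cdot x^t\ge D_k+2\rho$. Hence $x_s^t\ge\theta_{ks}+2\rho$ for some $s$. By (8), every round in which the index selects a suboptimal $k$ satisfies
$$N_k(t)\le e^V+L+\frac{\log t}{w\rho^2}.\tag{10}$$
With Lemma 6 this proves (9) in every market.

Now let the market be regular. Letting $\rho$ decrease to zero along a sequence shows that $\liminf\psi\cdot x^t\ge q_k$ along the rounds that select $k$. We have $x^t\le r_k$ by definition. If $k>*$, the index constraint and $N_{*s}(t)\sim\psi_st$ give $\limsup x^t\le\theta_*$. The last hypothesis of Lemma 7 follows from the index constraint. So the index policy learns exogenously.

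## Bounds for the top-up policy

Inequality (10) holds in the rounds of step 3, however the other rounds were played. Steps 1 and 2 charge each price $O(\log^2T)$ times. The policy is therefore consistent.

Let $\theta$ be regular. The minimizer $m=m(\theta)$ is unique: two distinct minimizers could not be proportional, so their midpoint would be feasible and strictly better. The map $m(\cdot)$ is also continuous at $\theta$. Indeed, for $u>0$, Lemma 1 shows that $(1+u)m$ is feasible in all nearby markets. So the nearby minimizers are bounded, and each of their limit points is feasible and optimal at $\theta$.

Choose $\rho$ so small that $m(\tilde\theta(t))$ is bounded by a constant whenever all $N_j(t)\ge L$. This applies in step 2 as soon as $\log t\ge L^2$. Before then, step 2 charges $p_k$ only if $N_k(t)<L^4$. Together with (10), this proves (9).

Step 1 ensures that $\tilde\theta(t)\to\theta$ almost surely. So steps 1 and 2 charge $k\ne*$ only when $N_k(t)\le(m_k+o(1))\log t$. When step 3 charges $k$, all $N_j(t)\ge(m_j-o(1))\log t$. As for the index policy, Lemma 7 gives $G_k(N(t))\le(1+o(1))\log t$. Since $G_k(m)\ge1$, Lemma 1 again yields $N_k(t)\le(m_k+o(1))\log t$.

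Hence $\limsup N_k(T)/\log T\le m_k$ almost surely, and by (9) also in expectation. Since $\sum_k\Delta_km_k\le(1+\varepsilon)C^*$, Theorem 1 follows. ∎

## Bounds for Thompson sampling

Let $\lambda^t$ be the draw in round $t$ from the posterior $\Pi_t$. The likelihood is proportional to $e^{-\mathcal E_t(\lambda)}$, where
$$\mathcal E_t(\lambda)=\sum_{j,s}N_{js}(t)\,d(\hat\theta_{js}(t),\lambda_{js}).$$

*Step 1: concentration.* The set $(1-1/t)\theta+\Theta/t$ has prior mass at least $ct^{-KS}$, for a constant $c>0$. On this set the likelihood is at least $1/e$ times its value at $\theta$. Hence $\Pi_t(\mathcal E_t>v)\le c^{-1}t^{KS}e^{1+\mathcal E_t(\theta)-v}$. Chernoff's bound and a union bound give $\mathbb P(\mathcal E_t(\theta)>4KS\log t)=O(t^{-3})$. Therefore
$$\mathbb P\big(\mathcal E_t(\lambda^t)>(5KS+3)\log t\big)=O(t^{-3}).\tag{11}$$
Call round $t$ *bad* if some $j$ has $N_j(t)>M\log t$ and $\|\lambda_j^t-\theta_j\|>2\rho$. For a large constant $M$, (8), (11) and the tail of $L$ show that round $t$ is bad with probability $O(t^{-3})$.

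*Step 2: optimistic draws.* Call a draw *optimistic* if $\psi\cdot\lambda_*^t\ge D_*-2\rho$. Define $\phi:\Theta\to\Theta$ by replacing $\lambda_{js}$ with $(1-\rho)y_s+\rho\lambda_{js}$ whenever $j\le*$ and $\lambda_{js}<y_s$. This map is injective and piecewise affine, with Jacobian at least $\rho^{KS}$. Every point of its image is optimistic.

For $u\le v\le y_s$ and any frequency $f$, we have $d(f,v)\le d(f,u)+d^+(f,y_s)$. Hence $\mathcal E_t(\phi(\lambda))\le\mathcal E_t(\lambda)+V$. By a change of variables, every draw is optimistic with probability at least $W=c'e^{-V}$, where $c'>0$ is constant. This holds conditionally on the past and on all the data generated in advance.

*Step 3: logarithmic regret.* Let $F_t$ be the event that every optimal price has $N_j(t)\le M\log t$. Suppose $F_t$ occurs and no round in $[t/2,t)$ is bad. Since $4\rho p_K<\Delta_{\min}$, each optimistic draw in that interval selects a price charged at most $M\log t$ times so far. The interval therefore contains at most $K(M\log t+1)$ optimistic draws.

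Choose $\gamma>0$ with $\beta(1-\gamma)>1$. By Lemma 6, $\mathbb P(W<t^{\gamma-1})$ is summable. When $W\ge t^{\gamma-1}$, the number of optimistic draws dominates a binomial variable with mean of order $t^\gamma$. Chernoff's bound now gives $\sum_t\mathbb P(F_t)<\infty$.

If $F_t$ fails and round $t$ is not bad, some optimal price has sampled profit at least $\pi^*-2\rho p_K$. A suboptimal $k$ can then be selected only if $N_k(t)\le M\log t$. This proves (9) in every market.

*Step 4: the exact threshold.* Let the market be regular. By (9), (11) and the Borel–Cantelli lemma, $\lambda_*^t\to\theta_*$ almost surely. Let $\mathcal E_t'$ be $\mathcal E_t$ without the terms $j=*$, and fix $\varepsilon>0$. By (9) and the strong law, there is a constant $\nu\in(0,1)$ such that, almost surely for large $t$,
$$\sup_{\|\lambda-\theta\|\le2\nu}\mathcal E_t'(\lambda)\le\varepsilon\log t .$$
Here we use that an observed pair with $\theta_{js}\in\{0,1\}$ has $\hat\theta_{js}=\theta_{js}$. For the other pairs, $\lambda_{js}$ stays away from 0 and 1.

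Condition the posterior on $\lambda_*=\xi$, where $\|\xi-\theta_*\|\le\nu$. The corresponding section of $\Theta$ is convex. It contains the point with rows $\theta_j\vee\xi$ for $j<*$ and $\theta_j\wedge\xi$ for $j>*$, which is within $\nu$ of $\theta$. Shrink the section toward this point by the factor $\nu$. This shows that at least a fraction $\nu^{KS}$ of its volume lies within $2\nu$ of $\theta$. Therefore
$$\Pi_t\big(\|\lambda_*-\theta_*\|\le\nu,\ \mathcal E_t'(\lambda)>(1+2\varepsilon)\log t\big)=O(t^{-1-\varepsilon}).$$
The conditional Borel–Cantelli lemma gives $\limsup\mathcal E_t'(\lambda^t)/\log t\le1$ almost surely.

In the rounds that charge $p_k$, take $x^t=\lambda_k^t$. Then $p_k\,\psi\cdot x^t\ge p_*\,\psi\cdot\lambda_*^t\to\pi^*$. Also $x^t\le r_k$, and $x^t\le\lambda_*^t$ if $k>*$. For $j\le k$, monotonicity gives $d^+(\hat\theta_{js},x_s^t)\le d(\hat\theta_{js},\lambda_{js}^t)$. Lemma 7 applies, so Thompson sampling learns exogenously. This completes the proof of Theorem 2. ∎
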